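\documentclass{amsart}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\usepackage[boxed]{algorithm2e}
\LinesNumbered
\SetKwInOut{Input}{Input}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\tp}[1]{\left(#1\right)}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\E}[1]{\mathbf{E}\left[#1\right]}
\renewcommand{\Pr}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\CG}{\mathrm{CG}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}

\title[Optimal Algorithms for Noisy Formula Evaluation]{Optimal Algorithms for Noisy Formula Evaluation via Query Decomposition}
\author{Claude}
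\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Boolean function of $n$ bits can be computed from noisy queries by repeating each query $O(\log n)$ times. This overhead is necessary for parity. It can be avoided for OR and for linear-size formulas of constant depth. We determine the worst-case overhead for De Morgan formulas of arbitrary depth. A formula that reads its $i$-th variable $k_i$ times can be evaluated with $O\big(\sum_i\log(k_i+1)\big)$ noisy queries, so every linear-size formula needs only $O(n)$ of them. For formulas with $L\le n^2$ leaves and error probability $\delta$, the worst-case complexity is $\Theta\big(n\log\frac{L}{n\delta}\big)$, and we find its leading constant. The algorithm resembles the two-level mirror descent that He and Zhang designed for bandit with graph feedback: its cost is the sum of a cost for each variable and a cost for their interaction. The same decomposition improves a theorem of Kenyon and King on functions with short certificates and gives depth-independent sample bounds for Monte Carlo evaluation of game trees.
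\end{abstract}

\maketitle

\section{Introduction}

\emph{OR} and \emph{parity} are the two basic examples in the theory of computing with noisy queries. In this model an algorithm has to compute a known function $f$ of a hidden input $x\in\set{0,1}^n$. It may ask for any bit $x_i$, as often as it likes, and every answer is flipped independently with probability $p\in(0,\frac12)$. The \emph{noisy query complexity} $N_{p,\delta}(f)$ is the least expected number of queries, on the worst input, of an algorithm that errs with probability at most $\delta$ on every input. We write $N(f)$ when $p$ and $\delta$ are constants.

Taking the majority of $O(\log n)$ answers for each bit gives $N(f)=O(n\log n)$ for every $f$. Feige, Raghavan, Peleg and Upfal~\cite{FRPU94} proved that this is tight for parity, while $N(\mathrm{OR})=\Theta(n)$. De Morgan formulas, which are trees of AND and OR gates with literals at the leaves, connect the two examples. OR has a formula with $n$ leaves and parity has one with $O(n^2)$ leaves.

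The logarithmic overhead is known to be avoidable for a few other families. The $k$-threshold function needs $O(n\log(k+1))$ queries~\cite{FRPU94}. Kenyon and King~\cite{KK94} proved the same bound for every $k$-DNF and every $k$-CNF. Newman~\cite{New09} obtained linear bounds for linear-size formulas of constant depth. Deciding which functions need the overhead remains a central problem in the area~\cite{BGKW20,GLX25}. For formulas, the results above stop at constant depth and leave the following question open:

\smallskip
\begin{quote}
\emph{How many noisy queries does a formula of a given size need when its depth is unrestricted? In particular, do $O(n)$ queries suffice for every formula of linear size?}
\end{quote}
\smallskip

To our knowledge, no general bound better than $O(n\log n)$ was available even for read-once formulas. There are two natural approaches, and both lose too much. Applying the OR algorithm gate by gate costs a constant factor at every level of the formula. Cleaning the input first and then evaluating the formula requires a polynomially small error on every bit, already for OR.

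The form of the answer is suggested by bandit with graph feedback. Regard the leaves of a formula as arms. One query gives information on all the $k_i$ leaves that carry the variable $x_i$, so the feedback graph is a disjoint union of cliques. He and Zhang~\cite{HZ22} treated such unions with a two-level \emph{online stochastic mirror descent} (OSMD). A \emph{restriction instance} inside each block uses the negative entropy, a \emph{projection instance} across the blocks uses the Tsallis entropy, and the regrets of the two levels add up. For $n$ cliques of sizes $k_1,\dots,k_n$, their bound depends on $\sum_i\log k_i$ where earlier bounds depended on $n\log\sum_ik_i$. They also let the exploration adapt to the current distribution of the learner.

In this article we prove a bound of the same form for formulas, with an algorithm whose two levels we name after theirs. Their theorem concerns a single learner on a simplex and does not apply directly, since a formula is a game between two parties. Our projection instance has two learners, one claiming $f(x)=1$ and the other claiming $f(x)=0$. It explores adaptively, by querying only a variable on which both learners have placed enough weight, on opposite values. Our restriction instances test single variables to a modest accuracy. Many of these tests fail, so we never substitute their results into the formula. We use them to rescale the strategies of the two learners, which makes the projection instance cheaper. The outcome is the following statement, made precise in Theorem~\ref{thm:decomp}.

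\begin{theorem}[Query Decomposition Theorem, informal]\label{thm:informal}
Suppose that the certificates of $f$ can be weighted so that a random literal of a $1$-certificate and an independent random literal of a $0$-certificate contradict each other with probability at least $1/w$. Then for every $0<W\le w$,
\[
N_{p,\delta}(f)\le\sum_{i=1}^n\Big[\mbox{cost of testing $x_i$ with error }\tfrac{\delta W}{2w}\Big]+O_p\Big(W\log\frac1\delta\Big).
\]
\end{theorem}

The formal version lets $w$ and the price of a query depend on the variable. We realize it in Section~\ref{sec:realization} with two kinds of tests. Tests of fixed length bound the cost on every run, and adaptive tests give the best leading constant. Throughout the article $0<\delta\le\frac13$, and
\[
D_p=(1-2p)\ln\frac{1-p}{p}
\]
is the relative entropy between the answer distributions of a $0$ and a $1$. Our main application answers the question above.

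\begin{theorem}\label{thm:formula}
Let $F$ be a De Morgan formula of any depth and fan-in, in which $x_i$ occurs $k_i\ge1$ times for each $i\in[n]$. Then
\[
N_{p,\delta}(F)\le\frac{1}{D_p}\sum_{i=1}^n\tp{\ln\frac{k_i}{\delta}+\ln\ln\frac2\delta}+O\tp{\frac{n}{(1-2p)^2}}.
\]
In particular, $N(F)=O\big(n\log\frac{2L}{n}\big)$ if $F$ has $L$ leaves, and $N(F)=O(n)$ if $L=O(n)$.
\end{theorem}

This is the best possible bound in terms of the size, including the leading constant. Let $N^*_{p,\delta}(n,L)$ be the maximum of $N_{p,\delta}(F)$ over formulas with $n$ variables and at most $L$ leaves.

\begin{theorem}\label{thm:tight}
Let $n\le L\le n^2$ and $\sigma=\ln\frac{L}{n\delta}$. Then $N^*_{p,\delta}(n,L)=\Theta_p(n\sigma)$, and more precisely
\[
\Big|\frac{D_p}{n}\cdot N^*_{p,\delta}(n,L)-(1-2\delta)\sigma\Big|\le2\ln\sigma+O_p(1).
\]
\end{theorem}

We then turn to functions that are not given by small formulas. Let $C_0(f)$ and $C_1(f)$ be the two certificate complexities of $f$. The theorem of Kenyon and King says that $N(f)=O\big(n\log(1+\min\set{C_0(f),C_1(f)})\big)$. We prove

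\begin{theorem}\label{thm:certificate}
Every non-constant $f\colon\set{0,1}^n\to\set{0,1}$ satisfies
\[
N(f)=O\Big(n\log\Big(1+\frac{C_0(f)\,C_1(f)}{n}\Big)\Big).
\]
\end{theorem}

The new bound is never worse, because $C_0(f),C_1(f)\le n$. When both are $\sqrt n$, it improves $O(n\log n)$ to $O(n)$. It also gives $N(f)=O(C_0(f)C_1(f))$, so the classical bound on decision tree depth survives noise up to a constant factor.

Finally, we consider minimax trees whose leaves can only be sampled, a standard model for Monte Carlo tree search~\cite{THT14,KK17}.

\begin{theorem}\label{thm:tree}
Consider a minimax tree whose leaves are labelled by $n$ unknown distributions on $[0,1]$, the $i$-th of which labels $k_i\ge1$ leaves. The value of a leaf is the mean of its distribution. For $0<\eps<1$, the value of the tree can be estimated within $\eps$, with probability at least $1-\delta$, from
\[
O\Big(\frac{1}{\eps^2}\sum_{i=1}^n\log\frac{k_i}{\delta}\Big)
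\]
samples. If all $k_i=1$, then $O\big(\frac{n}{\eps^2}\log\frac1\delta\big)$ samples also suffice to find an $\eps$-optimal move at the root with probability at least $1-\delta$.
\end{theorem}

The last bound is optimal already for trees of depth one~\cite{MT04}, where it is attained by median elimination~\cite{EMM02}. The worst-case bounds for general trees in~\cite{THT14,KK17} contain a further factor $\log n$ for constant $\delta$.

\bigskip
\paragraph{\bf Related Works}
Lower bounds of order $n\log n$ hold for almost all functions~\cite{RS91,EP98} and for all functions of linear total influence~\cite{GLX25}. The leading constant was determined for OR in~\cite{ZWG24} and for threshold functions in~\cite{WGZW25,GLX25}. Those algorithms also test single bits with Wald's sequential test~\cite{Wal45}. The work of~\cite{BGKW20} studies when amplification is needed to compose randomized algorithms. In the quantum setting, formulas of any depth can be evaluated without logarithmic losses~\cite{Rei11}.

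The game behind our projection instance goes back to Karchmer and Wigderson~\cite{KW90}. The hypothesis of Theorem~\ref{thm:informal} is the private-coin \emph{certificate game} of~\cite{CGLMS23}, where its complexity was shown to bound the noiseless zero-error query complexity. The weights that we put on a formula are a version, with costs, of those relating formula size to adversary bounds~\cite{LLS06}.

On the learning side, Tsallis-type potentials were introduced in~\cite{AB09} to remove a logarithm from the bandit regret, and solving games by no-regret play is classical~\cite{FS99}. Shifted regularizers appear in~\cite{BCN14}. The two-level algorithm of~\cite{HZ22} was extended in~\cite{CHZ23}, which shows that $\Theta\big(\eps^{-2}\sum_i\log(k_i+1)\big)$ pulls are needed to find an $\eps$-optimal arm in a union of cliques. For read-once formulas, our projection instance is close in spirit to self-play with balanced regularizers in extensive-form games~\cite{FMK23}. The guarantees stated there depend on the depth and contain logarithmic factors.

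\section{Preliminaries}

We write $[n]=\set{1,\dots,n}$. The notation $O(\cdot)$ hides absolute constants, except in statements about $N(f)$, and $O_p(\cdot)$ hides constants that depend only on $p$. Ties are always broken by a fixed rule.

\subsection{Formulas and Certificates}

A \emph{literal} is a pair $a=(i,b)\in V=[n]\times\set{0,1}$ and stands for the claim $x_i=b$. Its negation is $\bar a=(i,1-b)$. The two literals of $x_i$ form the $i$-th \emph{block} of $V$. Let $(\mathbf e_a)_{a\in V}$ be the standard basis of $\mathbb R^V$, and let
\[
\cS=\Big\{u\in\mathbb R^V_{\ge0}:\sum_{a\in V}u(a)\le1\Big\}.
\]
A quantity indexed by variables is also indexed by their literals. For example, $c_a$ means $c_i$ when $a=(i,b)$.

A \emph{De Morgan formula} is a rooted tree whose internal nodes are AND and OR gates and whose leaves are labelled by literals. Allowing NOT gates changes nothing, since they can be pushed to the leaves without changing how often each variable occurs. A \emph{certificate} of $f$ at $x$ is a set of variables whose values in $x$ force the value $f(x)$. The number $C_b(f)$ is the maximum, over $x\in f^{-1}(b)$, of the size of a smallest certificate at $x$.

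\subsection{Noisy Queries}

Our upper bounds hold in a model more general than that of the introduction. A query to variable $i$ has a known cost $c_i>0$, and an oracle answers it with a bit. A literal $(i,b)$ is \emph{reliable} if every query to $i$ is answered by $b$ with conditional probability at least $1-p$, given the entire past. Reliability is a property of the oracle and is fixed before the algorithm starts. A variable may have no reliable literal, in which case its answers are arbitrary. In the model of the introduction, all costs are $1$ and the reliable literals are the pairs $(i,x_i)$.

We use the following form of the Azuma--Hoeffding inequality.

\begin{proposition}\label{prop:hoeffding}
Let $\xi_1,\dots,\xi_m$ be random bits, each equal to $1$ with conditional probability at most $q<\frac12$ given the previous ones. Then $\Pr{\sum_t\xi_t\ge m/2}\le\exp\tp{-m(1-2q)^2/2}$.
\end{proposition}

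A \emph{boosted query} to $i$ is the majority of $m_p=\lceil7/(1-2p)^2\rceil$ queries to $i$. Given the past, it contradicts a reliable literal with probability at most $e^{-7/2}<\frac1{25}$.

\subsection{Online Stochastic Mirror Descent}

Let $\cY$ be a nonempty compact convex set, and let $\Psi$ be strictly convex and differentiable on an open convex set containing $\cY$. Its Bregman divergence is $B_\Psi(u,v)=\Psi(u)-\Psi(v)-\inner{\nabla\Psi(v)}{u-v}$. Given loss estimators $\hat\ell^{(1)},\hat\ell^{(2)},\dots$, OSMD produces the points
\[
Y^{(1)}=\arg\min_{u\in\cY}\Psi(u),\qquad Y^{(t+1)}=\arg\min_{u\in\cY}\ \inner{u}{\hat\ell^{(t)}}+B_\Psi(u,Y^{(t)}).
\]

\begin{proposition}[see {\cite[Chapter 28]{LS20}}]\label{prop:osmd}
For every sequence of estimators, every $T$ and every $y\in\cY$,
\[
\sum_{t=1}^T\inner{Y^{(t)}-y}{\hat\ell^{(t)}}\le\Psi(y)-\Psi(Y^{(1)})+\sum_{t=1}^T\tp{\inner{Y^{(t)}-Y^{(t+1)}}{\hat\ell^{(t)}}-B_\Psi(Y^{(t+1)},Y^{(t)})}.
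\]
\end{proposition}

\section{Query Decomposition}\label{sec:decomposition}

Section~\ref{sec:legal} defines the structure that the algorithm takes as input. Section~\ref{sec:algo} describes the algorithm, and Section~\ref{sec:analysis} bounds its error and its cost.

\subsection{Legal Systems}\label{sec:legal}

Let $\cK_0,\cK_1\subseteq\cS$ be nonempty compact convex sets and let $w_1,\dots,w_n>0$. The triple $(\cK_0,\cK_1,w)$ is a \emph{legal system} if
\begin{equation}\label{eq:legal}
\sum_{a\in V}w_a\,u(a)\,v(\bar a)\ge1\qquad\text{for all }u\in\cK_1\text{ and }v\in\cK_0.
\end{equation}
A vector in $\cK_b$ should be read as an argument for the answer $b$, which spreads at most a unit of weight over the literals it relies on. Condition~\eqref{eq:legal} says that arguments for opposite answers contradict each other noticeably. Its left-hand side is bilinear, so for convex hulls it is enough to check it on the generators.

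A \emph{witness for $b$} is a vector in $\cK_b$ supported on reliable literals. The system \emph{represents} a possibly partial function $f$ if, for every $x$ in the domain of $f$, the set $\cK_{f(x)}$ contains a vector supported on $\set{(i,x_i):i\in[n]}$. In that case the noisy oracle for $x$ admits a witness for $f(x)$.

\subsection{The Algorithm}\label{sec:algo}

The algorithm has a parameter $W>0$ that divides the work between its two levels. Put
\[
\rho_i=\frac{w_ic_i}{W},\qquad U_1=\set{i\in[n]:\rho_i\le1},\qquad U_2=[n]\setminus U_1.
\]
The blocks in $U_1$ are left entirely to the projection instance. Each block in $U_2$ also has a restriction instance, which is solved by a local test. A \emph{local test with error $q$} queries only variable $i$ and returns a bit $z_i$, such that $\Pr{z_i\ne b}\le q$ whenever $(i,b)$ is reliable.

Algorithm~\ref{alg:main} first runs the local tests. It multiplies the weight of each rejected literal $(i,1-z_i)$ by $\rho_i$ and discards the arguments that have become too heavy. The remaining arguments form the projection instance.

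\begin{algorithm}[ht]
\Input{A legal system $(\cK_0,\cK_1,w)$, costs $c$, parameters $W$ and $\delta$.}
$\lambda(a)\gets1$ for all $a\in V$\;
\For{$i\in U_2$}{
  Run a local test with error $q_i=\delta/(2\rho_i)$ on variable $i$, and let $z_i$ be its result\;
  $\lambda((i,1-z_i))\gets\rho_i$\;
}
For $b\in\set{0,1}$, let $\cY_b\gets\set{\frac12\lambda\circ u:u\in\cK_b}\cap\cS$, where $\circ$ is the coordinatewise product\;
\lIf{$\cY_0=\varnothing$}{\Return $1$}
\lIf{$\cY_1=\varnothing$}{\Return $0$}
Run Algorithm~\ref{alg:projection} on $(\cY_0,\cY_1)$ with $M=4W$, a total of $\lceil8\ln(2/\delta)\rceil$ times\;
\Return the majority of the results\;
\caption{Two-level evaluation}\label{alg:main}
\end{algorithm}

Algorithm~\ref{alg:projection} solves the projection instance. It has a parameter $M$, and player $b$ runs OSMD on $\cY_b$. Both players use a Tsallis entropy that is shifted and scaled block by block:
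\begin{equation}\label{eq:potential}
\Psi(u)=-\frac2\eta\sum_{a\in V}c_a\tp{\sqrt{1+\frac{u(a)}{\tau_a}}-1},\qquad\text{where }\tau_a=\frac{c_a}{2M}\text{ and }\eta=\frac1{150}.
\end{equation}
A round has three steps.
\begin{itemize}
\item Exploring: choose a variable on which the players take opposite sides, each with weight at least the threshold $\tau_a$.
\item Observing: make a boosted query to that variable. Exactly one player is contradicted, and this player receives a penalty equal to the cost of the variable.
\item Updating: each player makes an OSMD step with a loss estimator supported on the literal it has just defended.
\end{itemize}

\begin{algorithm}[ht]
\Input{Nonempty compact convex sets $\cY_0,\cY_1\subseteq\cS$, costs $c$, a parameter $M$.}
For $b\in\set{0,1}$, let $Y_b^{(1)}\gets\arg\min_{u\in\cY_b}\Psi(u)$ and $P_b\gets0$\;
\For{$t=1,2,\dots$, as long as $P_0+P_1<7500M$}{
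  Choose a literal $a$ with $Y_1^{(t)}(a)\ge\tau_a$ and $Y_0^{(t)}(\bar a)\ge\tau_a$, and put $a_1\gets a$, $a_0\gets\bar a$\;
  Make a boosted query to the variable of $a$\;
  \For{$b\in\set{0,1}$}{
    $\xi_b\gets1$ if the answer contradicts $a_b$, and $\xi_b\gets0$ otherwise\;
    $P_b\gets P_b+c_a\xi_b$\;
    $\hat\ell_b^{(t)}\gets\dfrac{c_a\,(\xi_b-1/25)}{Y_b^{(t)}(a_b)}\cdot\mathbf e_{a_b}$\;
    $Y_b^{(t+1)}\gets\arg\min_{u\in\cY_b}\ \inner{u}{\hat\ell_b^{(t)}}+B_\Psi(u,Y_b^{(t)})$\;
  }
}
\Return the $b$ with the smaller penalty $P_b$\;
\caption{Mirror descent for the projection instance}\label{alg:projection}
\end{algorithm}

The subtraction of $1/25$ in the estimator is essential. It makes the expected loss of a witness nonpositive, whatever the denominator is and however the literal was chosen.

\subsection{Query Decomposition Theorem}\label{sec:analysis}

\begin{theorem}[Query Decomposition Theorem]\label{thm:decomp}
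Let $(\cK_0,\cK_1,w)$ be a legal system and let $W>0$. If there is a witness for $b^*$, then Algorithm~\ref{alg:main} returns $b^*$ with probability at least $1-\delta$. For every oracle and on every run, its cost is at most
\[
\sum_{i\in U_2}c_iT_i+\frac{\kappa\,W\ln(2/\delta)}{(1-2p)^2},
\]
where $T_i$ is the number of queries made by the local test on variable $i$ and $\kappa$ is an absolute constant.
\end{theorem}

The first term is the cost of the restriction instances. The second is the cost of the projection instance, and it depends neither on $n$ nor on $w$. The proof rests on two lemmas, which are proved in Appendix~\ref{app:decomp}. The first describes what the restriction instances pass to the projection instance.

\begin{lemma}\label{lem:link}
The sets $\cY_0,\cY_1$ of Algorithm~\ref{alg:main} are compact and convex. With $M=4W$, they always satisfy
\begin{equation}\label{eq:overlap}
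\sum_{a\in V}\frac{u(a)\,v(\bar a)}{c_a}\ge\frac1M\qquad\text{for all }u\in\cY_1\text{ and }v\in\cY_0.
\end{equation}
If $u^*$ is a witness for $b^*$, then $\frac12\lambda\circ u^*\in\cY_{b^*}$ with probability at least $1-\delta/2$.
\end{lemma}

The reason is that a contradiction on a variable $i\in U_2$ always involves one rejected literal, so its weight grows by $\rho_i$ whether or not the test was right. A witness grows only where a test was wrong. We need just the average of these errors to be small, and no union bound over the variables is taken.

\begin{lemma}\label{lem:projection}
Suppose that the input of Algorithm~\ref{alg:projection} satisfies~\eqref{eq:overlap}. Then the required literal exists in every round, and the cost of the algorithm is at most $7502\,m_pM$. If $\cY_{b^*}$ contains a vector supported on reliable literals, then the algorithm returns $b^*$ with probability at least $\frac34$, conditioned on any history before its start.
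\end{lemma}

Here the shift in~\eqref{eq:potential} keeps the range of $\Psi$ at $O(M)$, and the exploration rule keeps the variance term of each round at a small fraction of its cost. So the player who is right receives only a small share of the total penalty.

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
By the two lemmas, the calls to Algorithm~\ref{alg:projection} cost at most $\lceil8\ln(2/\delta)\rceil\cdot7502\,m_p\cdot4W$ in total. This gives the cost bound.

Let $u^*$ be a witness for $b^*$. Condition on a run of the local tests for which $\frac12\lambda\circ u^*\in\cY_{b^*}$. This vector has the same support as $u^*$. If $\cY_{1-b^*}$ is empty, the algorithm returns $b^*$. Otherwise each call to Algorithm~\ref{alg:projection} errs with conditional probability at most $\frac14$, and by Proposition~\ref{prop:hoeffding} the majority errs with probability at most $\delta/2$. The excluded runs of the local tests have probability at most $\delta/2$.
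\end{proof}

\section{Realization of the Query Decomposition Theorem}\label{sec:realization}

To obtain explicit bounds we have to specify the local tests. Both of our tests run OSMD with the negative entropy on the two literals of a block, where a literal suffers loss $1$ whenever it is contradicted. Equivalently, they count the two answers. Both return the leading value, and they differ only in when they stop.

\subsection{Realization with Tests of Fixed Length}

By Proposition~\ref{prop:hoeffding}, the majority of $\lceil2\ln(1/q)/(1-2p)^2\rceil$ answers is a local test with error $q$. Since $1/q_i=2w_ic_i/(W\delta)\ge6$ for $i\in U_2$, Theorem~\ref{thm:decomp} gives the following.

\begin{theorem}\label{thm:fixed}
With tests of fixed length, the cost of Algorithm~\ref{alg:main}, for every oracle and on every run, is
\[
O\tp{\frac{1}{(1-2p)^2}\Big(\sum_{i\in U_2}c_i\ln\frac{2w_ic_i}{W\delta}+W\ln\frac2\delta\Big)}.
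\]
\end{theorem}

\subsection{Adaptive Realization}

A better constant comes from Wald's test~\cite{Wal45}. It stops as soon as one answer has been seen $\big\lceil\ln\frac1q\big/\ln\frac{1-p}{p}\big\rceil$ more times than the other. The next lemma is standard, and we include its proof for our model in Appendix~\ref{app:wald}.

\begin{lemma}\label{lem:wald}
If variable $i$ has a reliable literal and $0<q<1$, then Wald's test is a local test with error $q$, and its expected number of queries is at most $\frac{\ln(1/q)}{D_p}+\frac1{1-2p}$.
\end{lemma}

Taking expectations in Theorem~\ref{thm:decomp}, we obtain our second realization.

\begin{theorem}\label{thm:adaptive}
Suppose that every variable has a reliable literal. With Wald's test, the expected cost of Algorithm~\ref{alg:main} is at most
\[
\sum_{i\in U_2}c_i\tp{\frac1{D_p}\ln\frac{2w_ic_i}{W\delta}+\frac1{1-2p}}+\frac{\kappa\,W\ln(2/\delta)}{(1-2p)^2}.
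\]
\end{theorem}

\subsection{Remark on Realization}

Both levels are needed for our bounds. For a formula that reads every variable $k$ times, with unit costs, we will have $w_i=nk$. The choice $W=nk$ uses the projection instance alone and gives $O(nk)$ queries. The choice $W=1$ leaves almost everything to the restriction instances and gives $O(n\log(nk))$. The choice $W=n$ gives $O(n\log(k+1))$.

The algorithm is deterministic. For a formula, the sets $\cK_b$ constructed below are linear images of flow polytopes on its tree, so each OSMD step is a convex program of polynomial size. We have not tried to optimize $\kappa$.

\section{Applications}\label{sec:applications}

We construct legal systems for formulas in Section~\ref{sec:formulas} and show in Section~\ref{sec:optimal} that the resulting bound is optimal. Section~\ref{sec:certificates} treats general functions, and Section~\ref{sec:trees} treats game trees.

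\subsection{Formulas of Arbitrary Depth}\label{sec:formulas}

Let $F$ be a De Morgan formula. A \emph{$1$-proof} is a subtree that contains the root, all children of each of its AND gates, and exactly one child of each of its OR gates. A \emph{$0$-proof} is defined in the same way with the two kinds of gates exchanged. By induction, if $F(x)=b$, then there is a $b$-proof all of whose leaves evaluate to $b$ on $x$.

\begin{lemma}\label{lem:formula}
Let $x_i$ occur $k_i\ge1$ times in $F$, and let $C=\sum_ic_i$. Then $F$ is represented by a legal system with $w_i=k_iC/c_i$. If all leaves are of the form $(i,1)$, then the vectors in $\cK_b$ are supported on $[n]\times\set{b}$.
\end{lemma}

\begin{proof}
Give each leaf that carries the variable $x_i$ the mass $c_i/(k_iC)=1/w_i$. Let $\nu(g)$ be the total mass of the leaves in the subtree of a node $g$. The root has mass $1$. For a leaf $\omega$, consider the ratios $\nu(h)/\nu(g)$ along the path from the root to $\omega$, where $h$ is the child of $g$ on the path. Let $\alpha_1(\omega)$ be the product of the ratios at AND gates $g$, and let $\alpha_0(\omega)$ be the product of those at OR gates. The full product telescopes, so
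\[
\alpha_0(\omega)\,\alpha_1(\omega)=\nu(\omega).
\]
Let $a(\omega)$ be the literal at $\omega$. For a $1$-proof $A$ and a $0$-proof $B$, define
\[
u_A=\sum_{\text{leaves }\omega\text{ of }A}\alpha_1(\omega)\,\mathbf e_{a(\omega)},\qquad v_B=\sum_{\text{leaves }\omega\text{ of }B}\alpha_0(\omega)\,\mathbf e_{\overline{a(\omega)}}.
\]
Consider a random walk down $A$ that moves from an AND gate $g$ to its child $h$ with probability $\nu(h)/\nu(g)$, and from an OR gate to its only child in $A$. It ends at $\omega$ with probability $\alpha_1(\omega)$. Hence $u_A\in\cS$, and in the same way $v_B\in\cS$. Let $\cK_1$ be the convex hull of all $u_A$ and let $\cK_0$ be the convex hull of all $v_B$.

Any $A$ and $B$ share a leaf. To find it, start at the root, follow the choice of $A$ at OR gates and follow the choice of $B$ at AND gates. If $\omega$ is this leaf and $a=a(\omega)$, then
\[
w_a\,u_A(a)\,v_B(\bar a)\ge w_a\,\alpha_1(\omega)\,\alpha_0(\omega)=w_a\,\nu(\omega)=1.
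\]
So the system is legal. If all leaves of a $b$-proof evaluate to $b$ on $x$, then its vector is supported on $\set{(i,x_i):i\in[n]}$. So the system represents $F$. The last claim is immediate from the construction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Apply Lemma~\ref{lem:formula} with unit costs, so that $w_i=nk_i$, and take $W=n/\ln(2/\delta)$. Then $\rho_i=k_i\ln(2/\delta)>1$ for all $i$. The error is at most $\delta$ by Theorem~\ref{thm:decomp}. By Theorem~\ref{thm:adaptive}, the expected number of queries is at most
\[
\frac1{D_p}\sum_{i=1}^n\ln\frac{2k_i\ln(2/\delta)}{\delta}+\frac{n}{1-2p}+\frac{\kappa n}{(1-2p)^2}.
\]
This is the stated bound, as $D_p\ge2(1-2p)^2$ by Pinsker's inequality. For a formula with $L$ leaves, concavity gives $\sum_i\ln k_i\le n\ln(L/n)$.
\end{proof}

With unequal costs we obtain a composition theorem. Let $R(\cdot)$ denote the noiseless randomized query complexity with error $\frac13$.

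\begin{corollary}\label{cor:composition}
Let $F$ be as in Theorem~\ref{thm:formula}, and let $g_1,\dots,g_n$ be non-constant Boolean functions on a common domain contained in $\set{0,1}^m$. Then
\[
R\big(F(g_1,\dots,g_n)\big)=O\Big(\sum_{i=1}^nR(g_i)\log(k_i+1)\Big).
\]
\end{corollary}

\begin{proof}
Answer each query to $i$ by a fresh run of an optimal algorithm for $g_i$. This is an oracle with $p=\frac13$ and $c_i=R(g_i)$. Apply Lemma~\ref{lem:formula} and Theorem~\ref{thm:fixed} with $W=C$ and $\delta=\frac13$.
\end{proof}

In particular, the logarithmic amplification studied in~\cite{BGKW20} is never needed to reach the cost $O\big(\sum_iR(g_i)\big)$ when the outer function is a read-once formula.

\subsection{Optimality}\label{sec:optimal}

The hard formula is a parity of ORs. It has about $L/n$ ORs, each of which has to be determined with error about $n\delta/L$. The following lemma is proved in Appendix~\ref{app:lower}.

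\begin{lemma}\label{lem:lower}
Let $n\le L\le n^2$ and $\sigma=\ln\frac{L}{n\delta}$. There is a formula $F$ with $n$ variables and at most $L$ leaves such that
\[
N_{p,\delta}(F)\ge\frac{n}{D_p}\cdot\max\set{(1-2\delta)\sigma-2\ln\sigma-11,\ \frac{\ln2}{3}}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Both lower bounds follow from Lemma~\ref{lem:lower}, because $1-2\delta\ge\frac13$.

For the upper bounds, note that $\sigma\ge\ln3>1$ and put $\delta'=\delta/\sigma$. With probability $2(\delta-\delta')$, return a fair coin without making any query. Otherwise run the algorithm of Theorem~\ref{thm:formula} with error $\delta'$. The total error is at most $\delta$. We have $\ln\frac{L}{n\delta'}=\sigma+\ln\sigma$ and $\ln\frac2{\delta'}\le3\sigma$. So the expected number of queries is at most
\[
\tp{1-2\delta+\frac{2\delta}{\sigma}}\frac{n}{D_p}\big(\sigma+2\ln\sigma+O_p(1)\big)\le\frac{n}{D_p}\big((1-2\delta)\sigma+2\ln\sigma+O_p(1)\big).\qedhere
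\]
\end{proof}

\subsection{Functions with Short Certificates}\label{sec:certificates}

Let $f$ be a non-constant, possibly partial, Boolean function of $n$ bits. Its private-coin certificate game complexity $\CG(f)$, defined in~\cite{CGLMS23}, is the least $\Gamma$ for which there are distributions $\pi_x$ on $[n]$ with
\[
\sum_{i:\,x_i\ne y_i}\pi_x(i)\,\pi_y(i)\ge\frac1\Gamma\qquad\text{for all }x\in f^{-1}(1)\text{ and }y\in f^{-1}(0).
\]

\begin{theorem}\label{thm:cg}
Let $\Gamma=\CG(f)$. If $\Gamma\le n$, then $N_{p,\delta}(f)=O_p\big(\Gamma\log\frac1\delta\big)$. If $\Gamma\ge n$, then
\[
N_{p,\delta}(f)\le\frac{n}{D_p}\tp{\ln\frac{\Gamma}{n\delta}+\ln\ln\frac2\delta}+O_p(n).
\]
The same holds with any larger number in place of $\Gamma$.
\end{theorem}

\begin{proof}
Let $\cK_b$ be the convex hull of the vectors $\sum_i\pi_x(i)\,\mathbf e_{(i,x_i)}$ for $x\in f^{-1}(b)$, and let $w_i=\Gamma$. This is a legal system that represents $f$. If $\Gamma\le n$, apply Theorem~\ref{thm:decomp} with $W=\Gamma$, so that $U_2$ is empty. If $\Gamma\ge n$, apply Theorem~\ref{thm:adaptive} with $W=n/\ln(2/\delta)$.
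\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:certificate}]
Let $\pi_x$ be uniform on a smallest certificate at $x$. If $f(x)\ne f(y)$, the two certificates share a variable on which $x$ and $y$ differ, since otherwise some input would be consistent with both. Hence $\CG(f)\le C_0(f)C_1(f)$. Apply Theorem~\ref{thm:cg} with $\Gamma=C_0(f)C_1(f)$. For constant $p$ and $\delta$, both of its bounds are $O\big(n\log(1+\Gamma/n)\big)$.
\end{proof}

The $k$-threshold function with $k\le n/2$ has $C_0C_1\le nk$. For $\delta\to0$, Theorem~\ref{thm:cg} therefore gives $(1+o(1))\frac{n}{D_p}\ln\frac k\delta$ queries, which is the exact value found in~\cite{GLX25}. The theorem extends this bound, with the same constant, to every $k$-DNF and every $k$-CNF.

\subsection{Game Trees with Random Payoffs}\label{sec:trees}

In this application some variables have no reliable literal, so we use tests of fixed length.

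\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $\mu_i$ be the mean of the $i$-th distribution and let $\val$ be the value of the tree. Replace max by OR, min by AND, and the label $i$ by the literal $(i,1)$. Call the resulting formula $F$, and take the system of Lemma~\ref{lem:formula} with unit costs.

Suppose that $\val$ lies in a known interval with midpoint $\theta$ and length $\Delta\le1$. To answer a query to $i$, draw $\lceil12/\Delta^2\rceil$ fresh samples and report whether their average is at least $\theta$. By Hoeffding's inequality, with $p=\frac14$, the literal $(i,1)$ is reliable if $\mu_i\ge\theta+\Delta/4$, and $(i,0)$ is reliable if $\mu_i\le\theta-\Delta/4$.

If $\val\ge\theta+\Delta/4$, then $F$ is $1$ on the input $x_i=\mathbf 1[\mu_i\ge\theta+\Delta/4]$. By Lemma~\ref{lem:formula}, $\cK_1$ contains a vector supported on the literals $(i,1)$ with $x_i=1$, and this is a witness for $1$. Symmetrically, if $\val\le\theta-\Delta/4$, there is a witness for $0$. Run Algorithm~\ref{alg:main} with $W=n$ and error $\delta'$. Discard the lowest quarter of the interval if it returns $1$, and the highest quarter otherwise. With probability at least $1-\delta'$, the new interval contains $\val$. By Theorem~\ref{thm:fixed}, this step uses $O\big(\Delta^{-2}\sum_i\log(k_i/\delta')\big)$ samples.

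Start from $[0,1]$ and repeat until the length is at most $\eps$. The number of steps is known in advance, so we can number them backwards by $j=0,1,\dots$. Step $j$ has $\Delta>\eps(4/3)^j$, and we give it the error $\delta'=\delta/2^{j+1}$. The errors sum to at most $\delta$, and the number of samples is
\[
O\Big(\frac1{\eps^2}\sum_{j\ge0}\Big(\frac9{16}\Big)^j\sum_{i=1}^n\Big(j+1+\log\frac{k_i}\delta\Big)\Big)=O\Big(\frac1{\eps^2}\sum_{i=1}^n\log\frac{k_i}\delta\Big).
\]

Now let all $k_i=1$, and assume by symmetry that the root is a max node. We keep a list of candidate children, initially all of them, and stop when one is left. In phase $j=0,1,\dots$, the candidates have at most $n/2^j$ leaves below them. Split the list into a prefix, a single child and a suffix, so that the prefix and the suffix each have at most half of these leaves. Each nonempty part, joined by a max node, is a minimax tree. Estimate its value within $\eps_j=\frac\eps8(3/4)^j$, with error probability $\delta/(6\cdot2^j)$, and keep the part with the largest estimate.

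All estimates are accurate with probability at least $1-\delta$. In that case the value of the best candidate drops by at most $\sum_j2\eps_j=\eps$ in total. Phase $j$ uses $O\big(n\eps^{-2}(8/9)^j(j+\log\frac1\delta)\big)$ samples, and these numbers sum to $O\big(n\eps^{-2}\log\frac1\delta\big)$.
\end{proof}

\section{Conclusions and Future Work}

We have determined the worst-case noisy query complexity of De Morgan formulas of a given size. The price of noise depends on how often the variables are read, and the depth plays no role. The proof separates the cost of learning single variables from the cost of combining them, a split that resembles the regret decomposition of~\cite{HZ22}.

Our results do not determine $N(F)$ for each individual formula. The balanced binary AND--OR tree, for example, has randomized query complexity $O(n^{0.754})$~\cite{SW86}, so our bound is not tight for it. It would be interesting to know whether $N(F)=O(R(F))$ for every read-once formula $F$.

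Another direction is to allow other gates. Theorem~\ref{thm:formula} fails with XOR gates, since parity is then read-once. We do not know whether linear-size formulas over every finite set of monotone gates have linear noisy query complexity.

\appendix

\section{Proof of Lemma~\ref{lem:link} and Lemma~\ref{lem:projection}}\label{app:decomp}

\subsection{Proof of Lemma~\ref{lem:link}}

\begin{proof}
Each $\cY_b$ is the intersection of $\cS$ with a linear image of $\cK_b$, so it is compact and convex.

Let $a$ be a literal of variable $i$. If $i\in U_2$, then $\lambda(a)\lambda(\bar a)=\rho_i$. If $i\in U_1$, then $\lambda(a)\lambda(\bar a)=1\ge\rho_i$. Therefore, for $u\in\cK_1$ and $v\in\cK_0$, condition~\eqref{eq:legal} gives
\[
\sum_{a\in V}\frac{1}{c_a}\cdot\frac{\lambda(a)u(a)}2\cdot\frac{\lambda(\bar a)v(\bar a)}2\ge\frac14\sum_{a\in V}\frac{\rho_a}{c_a}\,u(a)\,v(\bar a)=\frac1{4W}\sum_{a\in V}w_a\,u(a)\,v(\bar a)\ge\frac1{4W}.
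\]
This proves~\eqref{eq:overlap}.

Let $u^*$ be a witness for $b^*$. We have $\sum_a\lambda(a)u^*(a)\le1+Z$, where
\[
Z=\sum_{i\in U_2}\ \sum_{b\in\set{0,1}}\rho_i\,u^*((i,b))\,\mathbf 1[z_i\ne b].
\]
If $u^*((i,b))>0$, then $(i,b)$ is reliable and $\Pr{z_i\ne b}\le\delta/(2\rho_i)$. Hence $\E{Z}\le\delta/2$. By Markov's inequality, $Z\le1$ with probability at least $1-\delta/2$. On this event $\frac12\lambda\circ u^*$ lies in $\cS$, and therefore in $\cY_{b^*}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:projection}}

\begin{proof}
\emph{The literal exists.} Let $u\in\cY_1$ and $v\in\cY_0$, and suppose that $\min\set{u(a),v(\bar a)}<\tau_a$ for every $a$. Then every nonzero term of~\eqref{eq:overlap} satisfies
\[
\frac{u(a)\,v(\bar a)}{c_a}<\frac{\tau_a}{c_a}\max\set{u(a),v(\bar a)}\le\frac{u(a)+v(\bar a)}{2M}.
\]
Since $u,v\in\cS$, the sum of all terms is less than $1/M$. This contradicts~\eqref{eq:overlap}.

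\smallskip
\emph{The cost.} Let $T$ be the number of rounds, which is at most $1+7500M/\min_ic_i$. Let $c^{(t)}$ be the cost of the variable queried in round $t$. The chosen literal has $\tau_a\le Y_1^{(t)}(a)\le1$, so $c^{(t)}=2M\tau_a\le2M$. Each round adds exactly $c^{(t)}$ to $P_0+P_1$. Thus, at the end,
\begin{equation}\label{eq:budget}
7500M\le P_0+P_1=\sum_{t=1}^Tc^{(t)}\le7502M.
\end{equation}
A boosted query consists of $m_p$ queries, which gives the cost bound.

For the rest of the proof we follow player $b^*$ and drop the subscript $b^*$ from its iterates and estimators. Let $y\in\cY_{b^*}$ be supported on reliable literals. Let $a^{(t)}$ be the literal that the player defends in round $t$, and let $\xi^{(t)}$ indicate that it is contradicted. We bound the terms of Proposition~\ref{prop:osmd} in turn.

\smallskip
\emph{The range of the potential.} Since $0\le\sqrt{1+s}-1\le s/2$ for $s\ge0$, every $u\in\cS$ satisfies
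\[
0\ge\Psi(u)\ge-\frac1\eta\sum_{a\in V}\frac{c_a\,u(a)}{\tau_a}\ge-\frac{2M}\eta.
\]
Hence
\begin{equation}\label{eq:range}
\Psi(y)-\Psi(Y^{(1)})\le\frac{2M}{\eta}=300M.
\end{equation}

\smallskip
\emph{The variance term.} Fix a round $t$, and write $a=a^{(t)}$ and $c=c^{(t)}$. Put
\[
s=1+\frac{Y^{(t)}(a)}{\tau_a},\qquad s'=1+\frac{Y^{(t+1)}(a)}{\tau_a},\qquad g=\frac{\xi^{(t)}-1/25}{s-1}.
\]
The exploration rule gives $s\ge2$, so $|g|\le2/s$. By the definition of the estimator,
\[
\inner{Y^{(t)}-Y^{(t+1)}}{\hat\ell^{(t)}}=c\,g\,(s-s').
\]
The divergence $B_\Psi$ is a sum of nonnegative terms, one for each literal. Keeping only the term of $a$ gives
\[
B_\Psi(Y^{(t+1)},Y^{(t)})\ge\frac c\eta\tp{-2\sqrt{s'}+2\sqrt s+\frac{s'-s}{\sqrt s}}=\frac c\eta\cdot\frac{(\sqrt{s'}-\sqrt s)^2}{\sqrt s}.
\]
Write $\sqrt{s'}=(1+d)\sqrt s$ and $h=\eta g\sqrt s$. Then $|h|\le2\eta/\sqrt s\le\frac12$. Maximizing a concave quadratic in $d$, we get
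\begin{align}
\inner{Y^{(t)}-Y^{(t+1)}}{\hat\ell^{(t)}}-B_\Psi(Y^{(t+1)},Y^{(t)})
&\le\frac{c\sqrt s}\eta\tp{-2hd-(1+h)d^2}\notag\\
&\le\frac{c\sqrt s}\eta\cdot\frac{h^2}{1+h}\le\frac{8\eta c}{\sqrt s}\le6\eta c=\frac{c}{25}.\label{eq:variance}
\end{align}

\smallskip
\emph{The loss of the comparator.} The history before round $t$ determines whether the round is played, and it determines $a^{(t)}$ and $Y^{(t)}$. We have
\[
\inner{y}{\hat\ell^{(t)}}=\frac{c^{(t)}\,y(a^{(t)})}{Y^{(t)}(a^{(t)})}\tp{\xi^{(t)}-\frac1{25}}.
\]
If $y(a^{(t)})=0$, this is zero. Otherwise $a^{(t)}$ is reliable, and $\xi^{(t)}$ has conditional mean at most $\frac1{25}$. As $T$ and all the terms are bounded,
\begin{equation}\label{eq:comparator}
\E{\sum_{t=1}^T\inner{y}{\hat\ell^{(t)}}}\le0.
\end{equation}

\smallskip
\emph{The penalty.} Since $\inner{Y^{(t)}}{\hat\ell^{(t)}}=c^{(t)}(\xi^{(t)}-\frac1{25})$, Proposition~\ref{prop:osmd} together with~\eqref{eq:range} and~\eqref{eq:variance} shows that on every run
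\[
P_{b^*}=\sum_{t=1}^Tc^{(t)}\xi^{(t)}\le\sum_{t=1}^T\inner{y}{\hat\ell^{(t)}}+300M+\frac2{25}\sum_{t=1}^Tc^{(t)}.
\]
By~\eqref{eq:budget} and~\eqref{eq:comparator}, $\E{P_{b^*}}\le300M+\frac2{25}\cdot7502M<901M$. If the algorithm does not return $b^*$, then $P_{b^*}\ge\frac12(P_0+P_1)\ge3750M$. By Markov's inequality, this has probability at most $901/3750<\frac14$.
\end{proof}

\section{Proof of Lemma~\ref{lem:wald}}\label{app:wald}

\begin{proof}
Let $(i,b)$ be reliable, let $r=p/(1-p)$, and let $m=\lceil\ln(1/q)/\ln(1/r)\rceil$. After $t$ queries, let $S_t$ be the number of answers equal to $b$ minus the number of the others. The test stops at the first time $T$ with $|S_T|=m$.

The process $S_t-(1-2p)t$ is a submartingale, so $(1-2p)\,\E{\min\set{T,t}}\le m$ for every $t$. Therefore
\[
\E{T}\le\frac m{1-2p}\le\frac{\ln(1/q)}{D_p}+\frac1{1-2p}.
\]
For $p'\le p$ we have $(1-p')r+p'/r\le1$, so $r^{S_t}$ is a nonnegative supermartingale that starts at $1$. Hence $\Pr{S_T=-m}\le r^m\le q$.
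\end{proof}

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

\begin{proof}
Let $k=L/n\in[1,n]$, and let $m$ be the largest power of two that is at most $k$. Split the variables into groups $G_1,\dots,G_m$ whose sizes differ by at most one. Then $1\le|G_j|\le2n/m\le4n/k$. Define
\[
F(x)=\bigoplus_{j=1}^m\ \bigvee_{i\in G_j}x_i.
\]
Applying $A\oplus B=(A\wedge\neg B)\vee(\neg A\wedge B)$ along a balanced binary tree gives a De Morgan formula in which every variable occurs $m$ times. It has $mn\le L$ leaves.

Fix an algorithm for $F$ with error at most $\delta$ and with a finite expected number of queries on every input. Let $T_i$ be the number of its queries to $x_i$.

\smallskip
\emph{The second bound.} The function is $0$ on the all-zero input and $1$ on each input with a single one. Compare the all-zero input with the input whose only one is $x_i$. By the chain rule, the relative entropy between the two transcripts is $D_p\,\E{T_i}$, where the expectation is taken on the all-zero input. By data processing, it is at least the relative entropy between Bernoulli variables with means $\frac13$ and $\frac23$, which is $\frac{\ln2}3$. Summing over $i$ gives the second bound.

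\smallskip
\emph{A random input.} For the first bound, recall that $\sigma=\ln(k/\delta)>1$ and put
\[
\theta=\frac1\sigma\in(0,1),\qquad\gamma=\frac{\delta}{\theta k}=\sigma e^{-\sigma}\in(0,1).
\]
Then $\ln(\theta/\gamma)=\sigma-2\ln\sigma>0$. Choose the groups independently. Each is all-zero with probability $1-\theta$, and otherwise has a single one at a uniformly random position. From now on, probabilities include this choice.

Let $\Lambda_i$ be $\ln\frac{1-p}p$ times the difference between the numbers of $0$-answers and $1$-answers for $x_i$ when the algorithm stops. The likelihood of a transcript is a product over the variables, up to a factor that does not depend on $x$. So the groups remain independent given the transcript, and the posterior odds that $G_j$ is not all-zero are
\[
Q_j=\frac\theta{1-\theta}\cdot\frac1{|G_j|}\sum_{i\in G_j}e^{-\Lambda_i}.
\]
Call $G_j$ \emph{open} if $\gamma<Q_j<1/\gamma$. Call it \emph{cleared} if it is all-zero and $Q_j\le\gamma$.

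\smallskip
\emph{Most groups are cleared.} Let $\phi\in[0,1]$ be the fraction of variables in open groups. There are at least $\phi k/4$ open groups. The OR of an open group has posterior bias $\frac{|1-Q_j|}{1+Q_j}\le\frac{1-\gamma}{1+\gamma}\le e^{-\gamma}$, and the biases of independent bits multiply under XOR. Put $y=\gamma k/4$. Given the transcript, any output is therefore wrong with probability at least
\[
\frac{1-e^{-y\phi}}2\ge\frac\phi2\,(1-e^{-y}),
\]
where we used concavity in $\phi$. Since $\frac1{1-e^{-y}}\le1+\frac1y$, it follows that
\[
\E{\phi}\le2\delta\tp{1+\frac4{\gamma k}}=2\delta+8\theta.
\]
A group that is neither open nor cleared either contains a one, or is all-zero with $Q_j\ge1/\gamma>1$. The first event has probability $\theta$. The second has probability at most
\[
\E{\frac{\mathbf 1[Q_j>1]}{1+Q_j}}\le\E{\frac{Q_j}{1+Q_j}}=\theta.
\]
So the expected number of variables in cleared groups is at least $n(1-2\delta-10\theta)$.

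\smallskip
\emph{Cleared groups are expensive.} If $G_j$ is cleared, Jensen's inequality gives
\[
\gamma\ge Q_j\ge\theta\exp\Big(-\frac1{|G_j|}\sum_{i\in G_j}\Lambda_i\Big),\qquad\text{so}\qquad\sum_{i\in G_j}\Lambda_i\ge|G_j|\,(\sigma-2\ln\sigma).
\]
Let $\Lambda_i'=(-1)^{x_i}\Lambda_i$ be the log-likelihood ratio in favour of the true value of $x_i$. It equals $\Lambda_i$ in a cleared group. Given $x$, each query to $x_i$ increases it by $D_p$ in expectation, so $\E{\Lambda_i'}=D_p\,\E{T_i}$ by Wald's identity. Given $x$, the quantity $e^{-\Lambda_i'}$ is the final value of a nonnegative martingale that starts at $1$, so $\E{e^{-\Lambda_i'}}\le1$. Using $\Lambda_i'\ge-e^{-\Lambda_i'}$ for the variables outside the cleared groups, we conclude that
\[
D_p\sum_{i=1}^n\E{T_i}=\sum_{i=1}^n\E{\Lambda_i'}\ge n(1-2\delta-10\theta)(\sigma-2\ln\sigma)-n\ge n\big((1-2\delta)\sigma-2\ln\sigma-11\big).
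\]
The expected number of queries on the worst input is at least its average over the random input, which proves the first bound.
\end{proof}

\end{document}
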